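# A Short Proof of Global Convergence of Lagrangian Globalization for the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Yang proved, under four assumptions on the NCP function, that every accumulation point of their Lagrangian globalization (LG) algorithm is a critical point of the augmented Lagrangian and yields a solution of the nonlinear complementarity problem. We derive this theorem from a two-sided estimate of one directional derivative. The proof needs less than their assumptions. The NCP function must be nonnegative and locally Lipschitz. At the $n$ points determined by the accumulation point it must be regular, with a linear directional derivative at those where it is positive. A convexity argument verifies these conditions everywhere for two of the seven NCP functions of Qi and Yang, and away from the origin for the other five.

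**Key words:** NCP function; Nonlinear complementarity problem; Lagrangian globalization; Clarke regularity; Armijo rule; Global convergence

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

A function $\psi:\mathbb R^2\to\mathbb R$ is an NCP function if its zero set is $\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$. Any such function turns (1) into the equation $\Phi(x)=0$, where

$$\Phi_j(x):=\psi(p_j(x)),\qquad p_j(x):=(x_j,F_j(x)),\qquad j=1,\dots,n. \tag{2}$$

A method that decreases $\|\Phi\|^2$ can stall at a point which does not solve (1). To leave such a point, Chen, Qi and Yang [3] used Lagrangian globalization, in which an augmented Lagrangian is decreased jointly in $x$ and the multiplier. Qi and Yang [9] formulated the method for a general NCP function. Their main theorem [9, Theorem 4.1] says that, under Assumptions A1–A4 (recalled in Section 4), every accumulation point of the iterates is critical and its $x$-part solves (1). Tong, Qi and Yang [10] later extended the method to nonsmooth equations with bound constraints.

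The proof in [9] is the only one we know for this theorem. It expresses generalized Jacobians of $\Phi$ through generalized gradients of $\psi$, using the calculus of generalized gradients and of semismooth maps. It imposes a selection condition on these gradients and carries it to the limit by A2 and A4. Three propositions, the last proved by reference to [3], then allow the line search to be run at the limit point with a larger Armijo constant. This gives a lower bound on the step sizes, and from it a contradiction.

We show that, for the augmented Lagrangian $P_c$, the accumulation point $z^*$, a limiting search direction $q$ and the Armijo constant $\sigma<1$,

$$-\sigma\|q\|^2\ \le\ P_c'(z^*;q)\ \le\ -\|q\|^2 .$$

Hence $q=0$, which is the theorem. The left inequality comes from the rejected trial steps. The right one holds for *every* generalized Jacobian at the limit, by regularity. Thus the gradients of $\psi$ need not be tracked along the iteration, and semismoothness, A2, A4 and the auxiliary line search all drop out. The same observation replaces the computation of generalized gradients in [9, Sections 5 and 6] by a short convexity argument.

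Several ingredients are not new. The pairing of a nonnegative $\psi$ with nonpositive multipliers, and the resulting sign argument, come from [3] and [9, Proposition 4.2]. Passing to the limit at a fixed trial step also occurs in [9], where [3] and [8] are credited. Arguing from rejected steps is standard in smooth optimization [2, Section 1.2]. Related nonsmooth descent methods are studied by Noll [7] and, for upper-$C^2$ functions, in [1, 6]. The results of [1, 6] rest on a local quadratic upper bound, which need not hold here because the data are only $C^1$.

Section 2 collects the nonsmooth calculus we use, and Section 3 recalls the algorithm. The theorem is proved in Section 4 and applied to particular NCP functions in Section 5. Section 6 contains two closing remarks.

*Notation.* We write $\nabla G$ for the transposed Jacobian of a map $G$, and $G'(x;d)$ for its one-sided directional derivative. The $j$th column of a matrix $H$ is $H_j$, the norm is Euclidean, and $s_+:=\max\{s,0\}$.

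## 2. Preliminaries

For a locally Lipschitz map $\Theta:\mathbb R^n\to\mathbb R^m$, Clarke's generalized Jacobian $\partial\Theta(x)$ is the convex hull of all limits of $\nabla\Theta(y)^T$ as $y\to x$ through points of differentiability. For a locally Lipschitz real function $\theta$, put

$$\theta^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{\theta(y+td)-\theta(y)}{t}.$$

The function $\theta$ is *regular* at $x$ if $\theta'(x;d)$ exists and equals $\theta^\circ(x;d)$ for every $d$.

We quote three textbook facts [4, Propositions 2.6.2, 2.3.6 and 2.1.1]. The convergence theorem uses only the first.

**LEMMA 2.1.** *Let $\Theta$ and $\theta$ be as above.*

*(i) If $x^k\to x$ and $H^k\in\partial\Theta(x^k)^T$, then a subsequence of $\{H^k\}$ converges to an element of $\partial\Theta(x)^T$.*

*(ii) A finite convex function on $\mathbb R^n$ is locally Lipschitz and regular everywhere.*

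*(iii) The function $\theta^\circ(x;\cdot)$ is subadditive.*

The next lemma is also standard (compare [4, Theorem 2.3.10]). We prove it from the definitions.

**LEMMA 2.2.** *(i) If $\Theta$ is locally Lipschitz and $H\in\partial\Theta(x)^T$, then $H_j^Td\le\Theta_j^\circ(x;d)$ for all $j$ and $d$.*

*(ii) Let the map $p$ be $C^1$ near $x$, and let the real function $g$ be locally Lipschitz and regular at $p(x)$. Then $\theta=g\circ p$ is regular at $x$, and $\theta'(x;d)=g'(p(x);\nabla p(x)^Td)$.*

*Proof.* (i) Let $\varepsilon>0$. For $y$ near $x$ and small $t>0$, the quotient $[\Theta_j(y+td)-\Theta_j(y)]/t$ is at most $\Theta_j^\circ(x;d)+\varepsilon$. The same bound therefore holds for $\nabla\Theta_j(y)^Td$ at points of differentiability near $x$. It is preserved by limits and convex combinations.

(ii) Put $v=\nabla p(x)^Td$. As $y\to x$ and $t\downarrow0$ we have $p(y+td)=p(y)+tv+o(t)$. Since $g$ is locally Lipschitz,

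$$\frac{\theta(y+td)-\theta(y)}{t}=\frac{g(p(y)+tv)-g(p(y))}{t}+o(1).$$

Taking $y=x$ gives $\theta'(x;d)=g'(p(x);v)$. Taking upper limits gives $\theta^\circ(x;d)\le g^\circ(p(x);v)=\theta'(x;d)$, and the reverse inequality is trivial. □

## 3. Algorithm model

Let $\psi$ be a locally Lipschitz NCP function. Fix a $C^1$ function $f:\mathbb R^n\to\mathbb R$ and a constant $c\ge0$. For $z=(x,\lambda)\in\mathbb R^{2n}$ and an $n\times n$ matrix $H$, define

$$P_c(z):=f(x)+\lambda^T\Phi(x)+\frac c2\|\Phi(x)\|^2,\qquad
q(z,H):=-\begin{pmatrix}\nabla f(x)+H(\lambda+c\Phi(x))\\ \Phi(x)\end{pmatrix}.$$

As in [9], $z$ is a *critical point* of $P_c$ if $q(z,H)=0$ for some $H\in\partial\Phi(x)^T$.

At a critical point $\Phi(x)=0$, so $x$ solves (1). We also have $0\in\partial P_c(z)$. Indeed, if $\Phi$ is differentiable at $y$, then $\nabla P_c(y,\lambda)=-q((y,\lambda),\nabla\Phi(y))$. Since $q$ is continuous, and affine in $H$, limits and convex combinations give $-q(z,H)\in\partial P_c(z)^T$ for all $H\in\partial\Phi(x)^T$.

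**ALGORITHM 3.1** (Qi and Yang [9]).

*Step 0.* Fix $\sigma,\beta\in(0,1)$ and $z^0=(x^0,\lambda^0)$ with $\lambda^0\le0$. Put $k=0$.

*Step 1.* Take $H^k\in\partial\Phi(x^k)^T$ and put $q^k=q(z^k,H^k)$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$P_c(z^k+tq^k)-P_c(z^k)\le-\sigma t\|q^k\|^2. \tag{3}$$

*Step 3.* Put $z^{k+1}=z^k+t_kq^k$, increase $k$ by one and return to Step 1.

We have omitted the stopping test because the convergence theorem, here as in [9], concerns infinite sequences of iterates.

## 4. Basic assumptions and convergence analysis

Call $\zeta\in\partial\psi(u)$ *admissible* at $u\in\mathbb R^2$ if $\psi'(u;v)\ge\zeta v$ for all $v$, with equality for all $v$ when $\psi(u)\neq0$. In this terminology the assumptions of [9] are the following.

- **A1.** The function $\psi$ is everywhere nonnegative, regular and semismooth (in particular, locally Lipschitz).
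- **A2.** Generalized gradients of $\psi$ taken along a convergent sequence are bounded.
- **A3.** At each point of $\mathbb R^2$, the generalized gradient of $\psi$ selected for forming the columns of $H$ is admissible.
- **A4.** If $x^k\to x^*$ and, for each $j$, admissible gradients at $p_j(x^k)$ converge, then their limits are admissible at $p_j(x^*)$.

Besides nonnegativity and the local Lipschitz property, we use only one pointwise condition.

**ASSUMPTION R at $u$.** The function $\psi$ is regular at $u$, and $\psi'(u;\cdot)$ is linear if $\psi(u)>0$.

Under A1–A4, Assumption R holds at every point: A1 gives the regularity and A3 gives the linearity. (If A3 is read as a condition at the iterates only, then A2 and A4 supply an admissible gradient at each $p_j(x^*)$ for every accumulation point $x^*$. So R still holds at the points needed below.)

**THEOREM 4.1.** *Let $\psi$ be a nonnegative, locally Lipschitz NCP function, and let $z^*=(x^*,\lambda^*)$ be an accumulation point of an infinite sequence generated by Algorithm 3.1. If Assumption R holds at $p_1(x^*),\dots,p_n(x^*)$, then $z^*$ is a critical point of $P_c$. Consequently $0\in\partial P_c(z^*)$ and $x^*$ solves (1).*

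*In particular, under A1–A4 these conclusions hold for every accumulation point.*

*Proof.* Since $\lambda^0\le0$ and $\lambda^{k+1}=\lambda^k-t_k\Phi(x^k)\le\lambda^k$, we have $\lambda^*\le0$. By Lemma 2.1(i) there is an infinite index set $K$ along which $z^k\to z^*$ and $H^k\to H\in\partial\Phi(x^*)^T$. Along $K$,

$$q^k\to q:=q(z^*,H)=(d,-\Phi(x^*)),$$

where $w:=\lambda^*+c\Phi(x^*)$ and $d:=-\nabla f(x^*)-Hw$. We prove that

$$-\sigma\|q\|^2\le P_c'(z^*;q)\le-\|q\|^2. \tag{4}$$

Since $\sigma<1$, this forces $q=0$, so $z^*$ is critical.

*The right inequality.* By Lemma 2.2, each $\Phi_j$ is regular at $x^*$ and

$$\delta_j:=\Phi_j'(x^*;d)-H_j^Td\ge0 .$$

If $\Phi_j(x^*)>0$, then $\Phi_j'(x^*;\cdot)$ is linear, and the same inequality for $-d$ gives $\delta_j=0$. If $\Phi_j(x^*)=0$, then $w_j=\lambda_j^*\le0$. In both cases $w_j\delta_j\le0$. By the product rule, $P_c'(z^*;q)$ exists and

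$$P_c'(z^*;q)=\nabla f(x^*)^Td+w^T\Phi'(x^*;d)-\|\Phi(x^*)\|^2=-\|q\|^2+\sum_{j=1}^n w_j\delta_j\le-\|q\|^2 .$$

*The left inequality.* This is trivial if $q=0$, so let $q\ne0$. The values $P_c(z^k)$ are nonincreasing and tend to $P_c(z^*)$ along $K$, so they converge. By (3), $t_k\|q^k\|^2\to0$, and hence $t_k\to0$ along $K$. Each fixed $t=\beta^m$ therefore violates (3) for all large $k\in K$. By continuity,

$$P_c(z^*+tq)-P_c(z^*)\ge-\sigma t\|q\|^2 .$$

Dividing by $t$ and letting $m\to\infty$ completes the proof of (4). □

The right inequality also shows that the line search terminates.

**COROLLARY 4.1.** *Let $\psi$ be a nonnegative, locally Lipschitz NCP function satisfying Assumption R on all of $\mathbb R^2$. Then Algorithm 3.1 is well defined for every choice of the matrices $H^k\in\partial\Phi(x^k)^T$. Every accumulation point is critical, and its $x$-part solves (1).*

*Proof.* The right inequality in (4) used only R, the sign of the multiplier, and the membership of $H$ in the transposed generalized Jacobian. Hence $P_c'(z^k;q^k)\le-\|q^k\|^2$ at each iterate. Thus (3) holds for all small $t>0$ if $q^k\neq0$, and for $t=1$ if $q^k=0$. The rest is Theorem 4.1. □

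## 5. Verification of assumptions

Let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function [5], and let $\alpha>0$. The seven functions treated in [9] can be written as

$$\begin{aligned}
\phi_1&=|\phi|, &
\phi_2&=\big\|\big((-\phi)_+,\,(-a)_+,\,(-b)_+\big)\big\|,\\
\phi_3&=\big\|\big(|\phi|,\,\sqrt\alpha\,(ab)_+\big)\big\|, &
\phi_4&=\big\|\big(|\phi|,\,\sqrt\alpha\,[(ab)_+]^2\big)\big\|,\\
\phi_5&=\big\|\big(|\phi|,\,\sqrt\alpha\,a_+b_+\big)\big\|, &
\phi_6&=\big\|\big(\phi_+,\,\sqrt\alpha\,(ab)_+\big)\big\|,\\
\phi_7&=\big\|\big((-a)_+,\,(-b)_+,\,\sqrt\alpha\,(ab)_+\big)\big\|. &&
\end{aligned}$$

All are nonnegative and locally Lipschitz. They are NCP functions because $\phi\le0$ exactly on the nonnegative quadrant and $\phi=0$ exactly on its boundary.

**PROPOSITION 5.1.** *The functions $\phi_6$ and $\phi_7$ satisfy Assumption R on $\mathbb R^2$. The functions $\phi_1,\dots,\phi_5$ satisfy it on $\mathbb R^2\setminus\{0\}$.*

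*Proof.* The function $\phi$ is convex, and it is $C^1$ away from the origin. Since $s\mapsto(s_+)^2$ is $C^1$, each $\phi_i^2$ is $C^1$ away from the origin. So $\phi_i$ is $C^1$ wherever it is positive, which gives the linearity required in R.

For regularity, note that the Euclidean norm of a vector of nonnegative convex functions is convex. Hence $\phi_6$ and $\phi_7$ are finite convex functions of $(a,b,ab)$, and this inner map is $C^1$ everywhere. Likewise $\phi_1,\dots,\phi_4$ are finite convex functions of $(a,b,ab,\phi(a,b))$, and this inner map is $C^1$ away from the origin. Lemmas 2.1(ii) and 2.2(ii) now give the stated regularity.

Finally, $\phi_5=\phi_3$ where $\max\{a,b\}>0$, and $\phi_5=\phi_1$ where $\min\{a,b\}<0$. These two open sets cover $\mathbb R^2\setminus\{0\}$. □

Combining this proposition with Section 4 recovers the convergence statements of [9] for these functions.

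**THEOREM 5.1.** *(i) For $\psi=\phi_6$ or $\psi=\phi_7$, Algorithm 3.1 is well defined, every accumulation point is critical, and its $x$-part solves (1).*

*(ii) Let $\psi\in\{\phi_1,\dots,\phi_5\}$, and let $(x^*,\lambda^*)$ be an accumulation point of an infinite sequence generated by Algorithm 3.1. If the strict complementarity condition $p_j(x^*)\ne(0,0)$ holds for all $j$, then $(x^*,\lambda^*)$ is critical and $x^*$ solves (1).*

## 6. Final remarks

The pointwise form of Theorem 4.1 matters for Theorem 5.1(ii). For $i\le5$ and $v\ge0$ we have $\phi_i'(0;v)=v_1+v_2-\|v\|$. This vanishes at $(1,0)$ and $(0,1)$ but equals $2-\sqrt2$ at $(1,1)$, so it is not subadditive. By Lemma 2.1(iii), $\phi_1,\dots,\phi_5$ are not regular at the origin. They therefore do not satisfy A1, contrary to [9, Theorem 6.1]. Theorem 5.1(ii) shows that the conclusion drawn in [9] about their strictly complementary accumulation points is nevertheless correct. For these five functions we make no claim that the line search terminates at an iterate with some $p_j(x^k)=(0,0)$.

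As in [9], the results describe accumulation points and do not assert that any exist. We have not addressed the question, raised there, of when the iterates are bounded.
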